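# The Price of a Lipschitz Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with spectrally constrained weights are now known to approximate every 1-Lipschitz function, provided their size is unlimited. We determine, up to logarithmic factors, what the constraint costs when size is limited: a factor $\sqrt n$ in dimension $n$. We exhibit a 1-Lipschitz function, computed by a ReLU network of polynomial size, that separates two distributions with margin $\Omega(\sqrt n)$. Every norm-constrained network with $N$ neurons, of any depth, estimates their Wasserstein distance as $O(\log^{5/2}(Nn))$, and its certified accuracy at much larger radii is close to chance. The bound is unconditional and covers GroupSort, all 1-Lipschitz element-wise activations, and networks certified by LipSDP. Conversely, every 1-Lipschitz function computed by a polynomial-size network is approximated by $3\sqrt n$ times a norm-constrained MaxMin network of quasi-polynomial size.

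---

Adversarial robustness guarantees and Wasserstein distance estimates both call for a network whose Lipschitz constant is known. The standard way to obtain one is to make every layer 1-Lipschitz. Anil et al. (2019) asked whether this can be done without losing expressive power. They proved that GroupSort networks are universal under $\infty$-norm constraints, and left the spectral norm open. Goujon (2026) and Murari et al. (2026) recently proved universality for the spectral norm as well.

Universality leaves the practical question unanswered. Suppose a small unconstrained network solves a task and happens to be 1-Lipschitz. Does a constrained network of comparable size solve it too, perhaps with half the margin? If so, the weaker performance of Lipschitz networks is a matter of training or data. If not, we would like to know how much margin is lost, and whether a better activation function can recover it.

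We show that a factor of almost $\sqrt n$ can be lost, and that no choice of 1-Lipschitz element-wise or GroupSort activation helps. The reason is that a constrained network can barely distinguish the uniform distribution from any distribution with the same marginals on small sets of coordinates (Theorem 1). An unconstrained 1-Lipschitz network can do so by decoding an error-correcting code (Theorem 2). Recovering even a constant fraction of its margin takes $\exp(n^{1/3-o(1)})$ constrained neurons.

We then show that this is the worst that can happen. Every efficiently computable 1-Lipschitz function, however it is computed, can be approximated by a constrained network of quasi-polynomial size at a loss of $3\sqrt n$ (Theorem 3 and Corollary 1). Both directions come from studying the slack in the Lipschitz inequality as a nonnegative matrix.

## 2. Background

**Notation.** Inputs lie in $[0,1]^n$ with $n\ge2$, and $U$ is the uniform distribution on this cube. We write $|\cdot|$ for the Euclidean norm, and "Lipschitz" refers to this norm unless stated otherwise. For a pair of inputs $x,y$ we put $\Delta x=x-y$ and $\Delta h=h(x)-h(y)$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

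### 2.1 Norm-Constrained Networks

A *norm-constrained network* alternates affine maps with $\|W\|_2\le1$ and activation layers. An activation layer applies either 1-Lipschitz scalar functions element-wise, or GroupSort, which sorts disjoint groups of coordinates. GroupSort with groups of size two is called MaxMin. Size is the number of hidden neurons, and depth is unrestricted. After rescaling its layers, a network whose spectral norms have product $K$ is $K$ times a norm-constrained network.

### 2.2 Applications

**Wasserstein distance estimation.** Every 1-Lipschitz critic $g$ gives the lower bound $\mathbb E_{P_1}g-\mathbb E_{P_0}g\le W_1(P_0,P_1)$.

**Adversarial robustness.** A 1-Lipschitz $g$ *certifies* a point $x$ with label $\ell\in\{\pm1\}$ at radius $\rho$ if $\ell g(x)\ge\rho$. No perturbation shorter than $\rho$ can then change the prediction. The *certified accuracy* is the probability of this event.

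## 3. Lipschitz Slack

The *slack* of $g$ is the function $|\Delta x|^2-(\Delta g)^2$ of two inputs. It is nonnegative exactly when $g$ is 1-Lipschitz. Layerwise constraints force it to be nonnegative for a specific reason.

**Definition 1.** A function $g:[0,1]^n\to\mathbb R$ has a *certificate of length $m$* if
$$|\Delta x|^2-(\Delta g)^2=|\Delta\Phi|^2+\sum_{i=1}^m\Delta(A_i\circ z_i)\,\Delta(B_i\circ z_i)\tag{1}$$
for a continuous vector-valued $\Phi$, continuous real-valued $z_i$, and continuous nondecreasing $A_i,B_i:\mathbb R\to\mathbb R$.

A norm-constrained network with $N$ neurons has a certificate of length at most $N^2$. To see this, add up the squared distance lost in each layer.

- An affine layer with input $h$ loses $|(I-W^TW)^{1/2}\Delta h|^2$.
- A neuron with pre-activation $z$ and activation $\phi$ loses $\Delta(z+\phi(z))\,\Delta(z-\phi(z))$.
- In rotated coordinates, MaxMin is the identity on one coordinate and the absolute value on the other. A group of size $k$ can be sorted by $k^2$ MaxMin operations.

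The definition also covers LipSDP with diagonal multipliers (Fazlyab et al., 2019). For activations $h_i=\phi(z_i)$ with slopes in $[\alpha,\beta]$, that method finds $t_i\ge0$ such that
$$|\Delta x|^2-(\Delta g)^2-\sum_it_i(\Delta h_i-\alpha\Delta z_i)(\beta\Delta z_i-\Delta h_i)$$
is a positive semidefinite form in $(\Delta x,\Delta h)$. This is a certificate of length $N$.

Call a distribution on $[0,1]^n$ *$k$-wise uniform* if any $k$ of its coordinates are independent and uniform.

**Theorem 1.** *Let $\mu$ be $k$-wise uniform, with $1\le k\le n$, and let $g$ have a certificate of length $m\ge1$. Then*
$$|\mathbb E_\mu g-\mathbb E_Ug|\le C\sqrt{n/k}\,\log n\,\log^{3/2}(mn).$$

The proof is in Appendix A. We build a *signed* coupling of $\mu$ and $U$ under which $|\Delta x|^2$ has small expectation. A true coupling with this property need not exist. The signed one nevertheless gives an almost nonnegative value to each term on the right of (1).

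General 1-Lipschitz functions are far from satisfying this bound, even if they are easy to compute.

**Theorem 2.** *For every sufficiently large $n$ there are a function $f$ and distributions $P_0,P_1$ on $[0,1]^n$ with the following properties.*

*(a) The function $f$ is 1-Lipschitz. It is computed exactly by a ReLU network with rational weights, described by $\mathrm{poly}(n)$ bits.*

*(b) We have $f\le-c\sqrt n$ on the support of $P_0$ and $f\ge c\sqrt n$ on the support of $P_1$.*

*(c) Every $g$ with a certificate of length $m\ge1$ satisfies*
$$|\mathbb E_{P_1}g-\mathbb E_{P_0}g|\le\Gamma:=C\log n\,\log^{3/2}(mn).$$

The proof is in Appendix B. The theorem has three consequences for such a $g$.

*Wasserstein distance.* The critic $f$ shows that $W_1(P_0,P_1)\ge2c\sqrt n$, a constant fraction of the diameter of the cube. The critic $g$ reports at most $\Gamma$.

*Robustness.* Label $P_0$ and $P_1$ by $-1$ and $+1$ and mix them equally. Then $f$ has certified accuracy 1 at radius $c\sqrt n$. Suppose $g$ has certified accuracy $a$ at radius $\rho$. Clipping $g$ to $[-\rho,\rho]$ adds one term to its certificate, and the two means of the clipped function differ by at least $2\rho(2a-1)$. Hence $a\le\frac12+O(\Gamma/\rho)$.

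*Approximation.* If $\|Kg-f\|_\infty\le c\sqrt n/2$ for some $K>0$, then $K\ge c\sqrt n/\Gamma$. For constant $K$ this forces $m\ge\exp(\Omega(n^{1/3}/\log^{2/3}n))$.

## 4. Methods

To prove a matching upper bound, we decompose the slack of an efficiently computable function into few nonnegative pieces. This section gives the building blocks. Their proofs are in Appendix C.

### 4.1 Inequalities of Low Cost

The *cost* of a nonnegative matrix is its nonnegative rank: the least number of terms $a(x)b(y)$, with $a,b\ge0$, that sum to it. We write $A\preceq B$ *at cost $R$* if $B-A$ is nonnegative and has cost at most $R$. We use three elementary rules.

**(R1)** A nonnegative matrix with at most $V$ distinct rows has cost at most $V$.

**(R2)** Cost is subadditive under sums and under partitions into blocks. It is submultiplicative under entrywise products. It does not grow when rows or columns are deleted or repeated. In particular, inequalities can be chained and averaged, and their costs add.

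**(R3)** Suppose each of the $d$ coordinates of a map $\psi$ takes at most $V$ values. Then $|\Delta\psi|^2$ has cost at most $dV$. If also $|\psi|\le1$, then $\langle\psi(x),\psi(y)\rangle\preceq1$ at cost $dV+2$, because
$$2-2\langle\psi(x),\psi(y)\rangle=|\Delta\psi|^2+(1-|\psi(x)|^2)+(1-|\psi(y)|^2).$$

### 4.2 Hashing a Computation

Two strings on which a circuit disagrees are distinct, so a good random hash rarely makes them collide. The first lemma says that this fact has low cost. Circuits have fan-in two, and their size counts inputs as well as gates.

**Lemma 1.** *Let $F:\{0,1\}^\ell\to\{0,1\}$ have a circuit of size $S\ge2$. There are a prime $p=O(S\log S)$ and a family of $S^{O(\log S)}$ maps $h(s)=\sum_ic_is_i$ into $\mathbb F_p$ such that, on $F^{-1}(0)\times F^{-1}(1)$,*
$$\Pr_h[h(s)=h(s')]\preceq\tfrac1{10}\qquad\text{at cost }S^{O(\log S)}.$$

### 4.3 Rounding the Input

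To apply Lemma 1, nearby inputs must be rounded to the same string. A randomly shifted grid does this for inputs that are close in $L_1$, which would lose a second factor $\sqrt n$. We instead give each input a short weighted list of roundings. Let $X_M=\{0,\frac1M,\dots,1\}^n$.

**Lemma 2.** *Let $\lambda>0$. There are an integer $G=\mathrm{poly}(n)$, an index set $\Omega$ of size $n^{O(\log n)}$, amplitudes $a_\omega:X_M\to[0,1]$ and labels $s_\omega:X_M\to\frac\lambda G\mathbb Z^n$ such that:*

*(i) $\sum_\omega a_\omega(x)^2\le1$, each $a_\omega$ takes $\mathrm{poly}(n)$ values, and $\|s_\omega(x)-x\|_\infty\le\lambda/2$;*

*(ii) for every prime $p$ and every map $h(s)=\sum_{i=1}^nh_i(s_i)$ into $\mathbb F_p$,*
$$1-\sum_\omega a_\omega(x)a_\omega(y)\,\mathbf 1[h(s_\omega(x))=h(s_\omega(y))]\preceq\frac{6|\Delta x|^2}{\lambda^2}+\frac1{10}$$
*at cost $n^{O(\log n)}\mathrm{poly}(p,M)$.*

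## 5. Related Work

Neumayer et al. (2023) compared activations under norm constraints, and Murari et al. (2025) proved scalar universality for Lipschitz residual networks. Goujon (2026) and Murari et al. (2026) proved vector-valued universality under the spectral norm. Zhang et al. (2022) found limits on $\infty$-norm-constrained networks through Boolean functions.

Computing a Lipschitz constant is NP-hard (Virmaux & Scaman, 2018), and both the product of norms and LipSDP can be very loose on a given network (Kuang et al., 2026). Such results allow the same function to have another small network with a tight certificate. Theorem 2 excludes this, even approximately. It is analogous to the gap between monotone and general circuits (Tardos, 1988).

Nonnegative rank entered the study of linear programs with Yannakakis (1991). Hertrich & Loho (2024) used extension complexity to bound the size of monotone networks. Testing a factorization against a low-degree signed measure follows Chan et al. (2016) and Kothari et al. (2017), and approximating square roots by low-degree polynomials appears in Lee et al. (2015). Theorem 1 has the form of results on bounded independence such as Braverman (2010) and Diakonikolas et al. (2010). Its proof uses the level-$k$ inequality (see O'Donnell, 2014), the wave equation method of Cheeger et al. (1982), and a product of sinc functions as in Ingham (1934).

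Hrubeš (2020) showed that the Hamming distance between accepted and rejected inputs of a circuit, minus a sufficiently small $\epsilon>0$, has nonnegative rank linear in the circuit size. We need a constant in place of $\epsilon$, and obtain it from low-degree extensions (Babai et al., 1991). In Lemma 2, the cosine window comes from Kindler et al. (2008), and the use of one seed per level of a tree from Nisan (1992). Lemma 3 below uses Goujon's idea of rotating $(x,0)$ into $(0,f(x))$ in small steps. That construction has one half-space per data point, while ours has one per term of a factorization.

## 6. Efficient Approximation of Lipschitz Functions

We first turn a factorization of the slack into a network. The factors themselves need not be easy to compute.

**Lemma 3.** *Let $X\subset\mathbb R^n$ be finite and let $f:X\to\mathbb R$. Suppose $|x|,|f(x)|\le D$ on $X$, where $D\ge1$. If $\tau\in(0,1]$ and*
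$$(\Delta f)^2\preceq|\Delta x|^2+\tau\qquad\text{at cost }R,$$
*then some norm-constrained MaxMin network $g$ of size $\mathrm{poly}(n,R,D,1/\tau)$ satisfies $|g-f|\le C\sqrt\tau$ on $X$.*

The proof is in Appendix D. Combining the three lemmas shows that the Lipschitz constant for the $L_\infty$ metric, times 3, can always be attained as a product of spectral norms.

**Theorem 3.** *Let $f:[0,1]^n\to\mathbb R$ satisfy $f(0)=0$ and $|\Delta f|\le\|\Delta x\|_\infty$. Let $1/\delta\ge10$ be an integer and put $M=\lceil\sqrt n/\delta\rceil$. Suppose a Boolean circuit of size $S$ computes a function $\bar f:X_M\to\delta\mathbb Z$ with $|\bar f-f|\le\delta$. Then some norm-constrained MaxMin network $g$ of size $\exp(O(\log^2(Sn/\delta)))$ satisfies $|3g-f|\le C\delta$ on $[0,1]^n$.*

*Proof.* We claim that, on $X_M\times X_M$,
$$(\Delta\bar f)^2\preceq9|\Delta x|^2+900\delta^2\tag{2}$$
at cost $\exp(O(\log^2(Sn/\delta)))$. The function $\bar f$ takes $O(1/\delta)$ values. By (R2) and symmetry, it suffices to treat one block $\{\bar f=\alpha\}\times\{\bar f=\beta\}$ with $\alpha\le\beta$. If $\beta-\alpha\le10\delta$, then (2) follows from (R3).

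Otherwise, apply Lemma 2 with $\lambda=\beta-\alpha-10\delta\ge\delta$. For a label $s$, let $\bar s$ be a nearest point of $X_M$, and put
$$F(s)=\mathbf 1[\bar f(\bar s)>(\alpha+\beta)/2].$$
Encode each coordinate of $Gs/\lambda$ in binary. Then $F$ has a circuit of size $S+\mathrm{poly}(n,1/\delta)$. If $x\in X_M$ and $\|s-x\|_\infty\le\lambda/2$, then
$$|\bar f(\bar s)-\bar f(x)|\le\lambda/2+3\delta<(\beta-\alpha)/2.$$
Hence $F(s_\omega(x))=0$ and $F(s_\omega(y))=1$ throughout the block.

Apply Lemma 1 at $(s_\omega(x),s_\omega(y))$, multiply by $a_\omega(x)a_\omega(y)$, and sum over $\omega$. With (R3) this gives
$$\sum_\omega a_\omega(x)a_\omega(y)\Pr_h[h(s_\omega(x))=h(s_\omega(y))]\preceq\tfrac1{10}.$$
Each $h$ is linear in the bits of $s$, so it has the form required by Lemma 2(ii). Averaging that inequality over $h$ and adding the last display gives $\frac45\preceq6|\Delta x|^2/\lambda^2$. Thus $\lambda^2\preceq8|\Delta x|^2$. Since $(\lambda+10\delta)^2\le\frac98\lambda^2+900\delta^2$, this proves (2).

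Now apply Lemma 3 to $\bar f/3$ with $\tau=100\delta^2$. The resulting network has $|3g-f|\le C\delta$ on $X_M$. Both $f$ and $g$ are 1-Lipschitz, and every point of the cube lies within distance $\delta$ of $X_M$, so the bound extends to the cube. ∎

**Corollary 1** (The price of a certificate). *Let $f:[0,1]^n\to\mathbb R$ be 1-Lipschitz and computed by a ReLU network with rational weights, described by $S$ bits. For every $\delta\in(0,\frac12]$ there is a norm-constrained MaxMin network $g$ of size $\exp(O(\log^2(Sn/\delta)))$ with*
$$\|3\sqrt n\,g-f\|_\infty\le\delta.$$
*At this size, $3\sqrt n$ cannot be replaced by $o(\sqrt n/\log^4n)$, even for $S=\mathrm{poly}(n)$ and $\delta=\frac12$.*

*Proof.* The function $(f-f(0))/\sqrt n$ is 1-Lipschitz for the $L_\infty$ metric. Circuits of size $\mathrm{poly}(S,n,1/\delta)$ evaluate it to accuracy $c\delta/\sqrt n$. Apply Theorem 3, and restore $f(0)$ through the output bias. The second claim is the approximation consequence of Theorem 2, with $\log m=O(\log^2n)$. ∎

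## 7. Conclusion

For efficiently computable scalar functions, layerwise Lipschitz constraints cost a factor $\sqrt n$ in the worst case, up to logarithms. The lower bound depends only on the form of the certificate, so avoiding it requires certificates outside Definition 1. Our hard distributions come from codes, and we make no claim that natural data behave in the same way. It remains open whether Theorem 3 holds with polynomial size, and what the price is for high-dimensional outputs.

## References

- Anil, C., Lucas, J., Grosse, R. Sorting out Lipschitz function approximation. ICML, 2019.
- Babai, L., Fortnow, L., Levin, L., Szegedy, M. Checking computations in polylogarithmic time. STOC, 1991.
- Braverman, M. Polylogarithmic independence fools AC⁰ circuits. J. ACM, 2010.
- Chan, S. O., Lee, J., Raghavendra, P., Steurer, D. Approximate constraint satisfaction requires large LP relaxations. J. ACM, 2016.
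- Cheeger, J., Gromov, M., Taylor, M. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. J. Differential Geom., 1982.
- Diakonikolas, I., Kane, D., Nelson, J. Bounded independence fools degree-2 threshold functions. FOCS, 2010.
- Fazlyab, M., Robey, A., Hassani, H., Morari, M., Pappas, G. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS, 2019.
- Goujon, A. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- Hertrich, C., Loho, G. Neural networks and (virtual) extended formulations. Preprint, 2024.
- Hrubeš, P. On ε-sensitive monotone computations. Computational Complexity, 2020.
- Ingham, A. E. A note on Fourier transforms. J. London Math. Soc., 1934.
- Kindler, G., O'Donnell, R., Rao, A., Wigderson, A. Spherical cubes and rounding in high dimensions. FOCS, 2008.
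- Kothari, P., Meka, R., Raghavendra, P. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. STOC, 2017.
- Kuang, S., Xu, Y., Sivaranjani, S., Lin, X. The multiplicative Lipschitz bound as an inductive bias. arXiv:2603.28113, 2026.
- Lee, J., Raghavendra, P., Steurer, D. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.
- Murari, D., Furuya, T., Schönlieb, C.-B. Approximation theory for 1-Lipschitz ResNets. NeurIPS, 2025.
- Murari, D., Furuya, T., Schönlieb, C.-B. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- Neumayer, S., Goujon, A., Bohra, P., Unser, M. Approximation of Lipschitz functions using deep spline neural networks. SIAM J. Math. Data Sci., 2023.
- Nisan, N. Pseudorandom generators for space-bounded computation. Combinatorica, 1992.
- O'Donnell, R. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
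- Shpilka, A. Constructions of low-degree and error-correcting ε-biased generators. Computational Complexity, 2009.
- Tardos, É. The gap between monotone and non-monotone circuit complexity is exponential. Combinatorica, 1988.
- Virmaux, A., Scaman, K. Lipschitz regularity of deep neural networks: analysis and efficient estimation. NeurIPS, 2018.
- Yannakakis, M. Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci., 1991.
- Zhang, B., Jiang, D., He, D., Wang, L. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. NeurIPS, 2022.

# Appendices

## A. Bounded Independence Fools Certified Networks

We work on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$ with uniform probability measure $\nu$. The norms $\|\cdot\|_p$ refer to $\nu$.

The map $x_i=|t_i|/\pi$, for $t_i\in[-\pi,\pi]$, sends $\nu$ to $U$. We use it to regard functions on the cube as functions on $\mathbb T$. Lift $\mu$ to $\mathbb T$ by choosing independent random signs. The lift, still called $\mu$, is $k$-wise uniform, so its Fourier coefficients vanish for $0<|\xi|^2\le k$.

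Let $V_\lambda$ be the space of real trigonometric polynomials with frequencies $|\xi|\le\lambda$, and let $\Pi_\lambda$ be the orthogonal projection onto it. Then
$$\mathbb E_\mu h=\mathbb E_\nu h\quad\text{and}\quad\mathbb E_\mu h^2=\mathbb E_\nu h^2\qquad\text{for }h\in V_{\sqrt k/2}.\tag{3}$$

Let $|\nabla^jh|$ be the Euclidean norm of the tensor of $j$-th derivatives. We use
$$\|\nabla^jh\|_2^2=\sum_\xi|\xi|^{2j}|\hat h(\xi)|^2,\qquad|\nabla^j(hh')|\le\sum_i\binom ji|\nabla^ih||\nabla^{j-i}h'|.$$

Fix an integer $s\ge1$ and set
$$\delta=2^{-s},\qquad J=\lceil\log_2n\rceil,\qquad\lambda=\frac{\sqrt k}{50(J+1)},\qquad\sigma=\frac{24s^{3/2}}\lambda.$$
Let $Pv(t)=\mathbb E\,v(t+\sigma\gamma)$, where $\gamma$ is a standard Gaussian vector, and let $Q=\Pi_{2\lambda}P$. Our aim is to show that $Qv$ is almost nonnegative *under $\mu$* whenever $0\le v\le1$.

### A.1 Approximation by a Square

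**Lemma 4.** *Let $v:\mathbb T\to[0,1]$ be measurable. There is $q\in V_\lambda$ such that $r=Qv+\delta-q^2$ satisfies*
$$\sum_{j\ge0}(4\lambda)^{-j}\|\nabla^jr\|_1\le16\delta^3.$$

*Proof.* Put $\tilde v=v+\delta$ and $F=P\tilde v$, so that $\delta\le F\le2$. For a unit tensor $T$ of order $j\ge1$, differentiating the Gaussian density gives
$$\langle T,\nabla^jF(t)\rangle=\sigma^{-j}\,\mathbb E[\tilde v(t+\sigma\gamma)H_T(\gamma)].$$
Here $H_T$ is a Hermite polynomial of degree $j$ with Gaussian $L^2$ norm at most $\sqrt{j!}$.

Gaussian hypercontractivity says that, for $p\ge2$, the $L^p$ norm of a degree-$j$ polynomial is at most $(p-1)^{j/2}$ times its $L^2$ norm (O'Donnell, 2014). So $H_T$ has $L^{s+1}$ norm at most $s^{j/2}\sqrt{j!}$. Since $\tilde v\le2$, the $L^{(s+1)/s}$ norm of $\tilde v(t+\sigma\gamma)$ is at most $F(2/F)^{1/(s+1)}\le2F$. By Hölder's inequality,
$$|\nabla^jF|\le j!\,a^jF,\qquad\text{where }a=2\sqrt s/\sigma=\lambda/(12s).$$

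Let $G=\sqrt F$ and $y_j=|\nabla^jG|/(j!\,a^jG)$. Differentiating $G^2=F$ gives $2y_j\le1+\sum_{0<i<j}y_iy_{j-i}$. Thus, for $j\ge1$, $y_j$ is at most the $j$-th coefficient of
$$Y(z)=1-\sqrt{1-z/(1-z)},$$
which solves $2Y=z/(1-z)+Y^2$. These coefficients are nonnegative and $Y(\frac12)=1$, so $y_j\le2^j$. Consequently
$$|\nabla^jG|\le\sqrt2(\lambda/2)^j\quad\text{and}\quad|\nabla^jF|\le2(\lambda/2)^j\qquad\text{for }0\le j\le3s.$$

Take $q=\Pi_\lambda G$. For $j\le3s$, Parseval's identity and the bounds at order $3s$ give
$$\|\nabla^j(G-q)\|_2\le\sqrt2\,\lambda^j\delta^3,\qquad\|\nabla^j(F-\Pi_{2\lambda}F)\|_2\le2(2\lambda)^j\delta^3.$$
In the same range, $\|\nabla^j(G+q)\|_2\le2\sqrt2\,\lambda^j$. Since
$$r=(\Pi_{2\lambda}F-F)+(G-q)(G+q),$$
the product rule and Cauchy–Schwarz yield $\|\nabla^jr\|_1\le6(2\lambda)^j\delta^3$ for $j\le3s$.

For every $j$ we have $\|\nabla^jq\|_2\le\sqrt2\,\lambda^j$ and $\|\nabla^j\Pi_{2\lambda}F\|_2\le2(2\lambda)^j$, so $\|\nabla^jr\|_1\le4(2\lambda)^j$. Summing over the two ranges gives at most $12\delta^3+4\delta^3$. ∎

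### A.2 Passing from $\nu$ to $\mu$

Lemma 4 controls $r$ in $L^1$, but (3) only transfers $L^2$ norms. We therefore multiply $r$ by a polynomial that suppresses its rare large values.

**Lemma 5.** *For $r$ as in Lemma 4, there is $w\in V_{8e(J+1)\lambda}$ with $\|1-w\|_2\le4\delta$ and $\|rw\|_2\le Cn\delta$.*

*Proof.* Let $E$ be the closed set on which $\sum_j(4\lambda)^{-j}|\nabla^jr|\le\delta$. By Markov's inequality, $\nu(E^c)\le16\delta^2$. For $t\in E$, Taylor expansion gives $|r(t+h)|\le\delta e^{4\lambda|h|}$. The torus has diameter $\pi\sqrt n$, and $4\pi\lambda\sqrt n\le2^J$. Hence, for every real $u$,
$$|r|\le\delta e^{\min(|u|,2^J)}\quad\text{within distance }|u|/(4\lambda)\text{ of }E.\tag{4}$$

With $\operatorname{sinc}z=(\sin z)/z$, let
$$\kappa_0(u)=\prod_{j=0}^J\operatorname{sinc}(eu/2^j)^{2^{j+1}}.$$
This function is even and lies in $[0,1]$. Its Fourier transform is supported in $[-2e(J+1),2e(J+1)]$. It satisfies three bounds.

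- From $\operatorname{sinc}z\ge1-z^2/6$ we get $\kappa_0\ge\frac12$ on $[-\frac14,\frac14]$.
- For $2^j\le|u|\le2^{j+1}$ with $j<J$, factor $j$ is at most $e^{-|u|}$.
- For $|u|\ge2^J$, factor $J$ is at most $e^{-2^J}(2^J/u)^2$.

So the probability density $\kappa=\kappa_0/\int\kappa_0$ satisfies $\int\kappa(u)e^{\min(|u|,2^J)}du\le C2^J\le Cn$.

Let $\mathcal W_\tau$ be the operator with Fourier multiplier $\cos(\tau|\xi|)$. It is an $L^2$ contraction, and it solves the wave equation with zero initial velocity. By finite propagation speed, $\mathcal W_\tau\mathbf 1_E$ vanishes almost everywhere at distance greater than $|\tau|$ from $E$. Define
$$w=\int\kappa(u)\,\mathcal W_{u/(4\lambda)}\mathbf 1_E\,du.$$
The multiplier applied to $\mathbf 1_E$ is $\hat\kappa(|\xi|/4\lambda)$. It is bounded by 1 in absolute value, equals 1 at $\xi=0$, and vanishes for $|\xi|>8e(J+1)\lambda$. Therefore $w\in V_{8e(J+1)\lambda}$ and $\|1-w\|_2\le\|\mathbf 1_{E^c}\|_2\le4\delta$. By (4),
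$$\|rw\|_2\le\delta\int\kappa(u)e^{\min(|u|,2^J)}du\le Cn\delta.\qquad∎$$

Write $(Qv)_-$ for the negative part of $Qv=q^2+r-\delta$. Where $w\ge\frac12$ we have $(Qv)_-\le\delta+2|rw|$. Elsewhere $(Qv)_-\le2|Qv||1-w|$. By the choice of $\lambda$, the functions $rw$, $Qv$ and $1-w$ all lie in $V_{\sqrt k/2}$. Equation (3) and Cauchy–Schwarz now give
$$\mathbb E_\mu(Qv)_-\le\delta+2\|rw\|_2+2\|Qv\|_2\|1-w\|_2\le Cn\delta.\tag{5}$$

### A.3 Proof of Theorem 1

The operator $Q$ is convolution with a trigonometric polynomial $k_Q$. For bounded $H$, define
$$\tilde{\mathbb E}H=\iint k_Q(t-t')H(t,t')\,d\mu(t)\,d\nu(t').$$
Then $\tilde{\mathbb E}[u(t)v(t')]=\mathbb E_\mu[u\,Qv]$. By (3) and $Q1=1$, this signed measure has marginals $\mu$ and $\nu$. We evaluate it on each part of (1).

*Squares.* Let $h$ be bounded, with means $m_\mu,m_\nu$ and standard deviations $d_\mu,d_\nu$ under the two measures. By (3), and because $Q$ contracts $L^2(\nu)$,
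$$\mathbb E_\mu[h\,Qh]=m_\mu m_\nu+\mathbb E_\mu[(h-m_\mu)\,Q(h-m_\nu)]\le m_\mu m_\nu+d_\mu d_\nu.$$
Hence $\tilde{\mathbb E}(\Delta h)^2\ge(m_\mu-m_\nu)^2$. This applies to $g$ and to each coordinate of $\Phi$.

*Input distance.* Let $h=|t_i|/\pi$. Both $h$ and $Qh$ depend only on $t_i$, which is uniform under $\mu$. The multiplier of $Q$ at frequency $j$ is $e^{-\sigma^2j^2/2}\mathbf 1[|j|\le2\lambda]$. Since $\sigma\lambda\ge1$, it is at least $1-\sigma^2j^2/2$ for every $j$. Thus
$$\tilde{\mathbb E}(\Delta h)^2\le\sigma^2\sum_jj^2|\hat h(j)|^2=\sigma^2/\pi^2,$$
and $\tilde{\mathbb E}|\Delta x|^2\le n\sigma^2$.

*Products.* Let $I$ be the range of $z_i$, a compact interval. For $z,z'\in I$, the product $(A_i(z)-A_i(z'))(B_i(z)-B_i(z'))$ equals
$$\iint_{I^2}\Big(\mathbf 1[z>p\vee p']\,\mathbf 1[z'\le p\wedge p']+\mathbf 1[z\le p\wedge p']\,\mathbf 1[z'>p\vee p']\Big)\,dA_i(p)\,dB_i(p').$$
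The total mass of $dA_i\,dB_i$ is the value of this product at the endpoints of $I$. It is at most $n$, because every term on the right of (1) is nonnegative and $|\Delta x|^2\le n$. By (5), each product of an indicator in $t$ and an indicator in $t'$ has $\tilde{\mathbb E}$-value at least $-Cn\delta$. So the $i$-th term of (1) has $\tilde{\mathbb E}$-value at least $-Cn^2\delta$.

Applying $\tilde{\mathbb E}$ to (1) therefore gives
$$(\mathbb E_\mu g-\mathbb E_Ug)^2\le n\sigma^2+Cmn^22^{-s}.$$
Take $s=\lceil\log_2(mn^2)\rceil$. Since $\sigma\le Cs^{3/2}\log n/\sqrt k$ and $k\le n$, the theorem follows. ∎

## B. A Lipschitz Function That Is Hard to Certify

We use the following consequence of algebraic-geometry codes, due to Guruswami (see Shpilka, 2009). There are a rational $\alpha\in(0,\frac14]$ and an infinite family of binary linear codes, whose consecutive lengths have bounded ratio, such that the code $\mathcal C$ of length $n$ has:

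- minimum distance greater than $2\alpha n$;
- dual distance greater than $\alpha n$;
- a polynomial-size circuit correcting $\alpha n$ errors.

It suffices to prove Theorem 2 for these lengths. For other $n$, use the largest available smaller length and fix the remaining coordinates of both distributions at zero. Certificates restrict to faces of the cube.

**The function.** Put $\beta=\alpha/4$, and let $y_i$ be $\frac12+(x_i-\frac12)/\beta$ clipped to $[0,1]$. Define
$$D(y)=\min\Big\{\frac{\alpha n}4,\ \min_{v\in\mathcal C}\|y-v\|_1\Big\},\qquad f(x)=\frac\beta{\lceil\sqrt n\rceil}\Big(D(y)-\frac{3\alpha n}{16}\Big).$$
The map $x\mapsto y$ is $1/\beta$-Lipschitz and $D$ is $\sqrt n$-Lipschitz, so $f$ is 1-Lipschitz.

**The network.** Modify the decoder to output $0$ whenever its answer is not a codeword. Write it with AND and NOT gates, and replace these by $\min$ and $t\mapsto1-t$. This gives a ReLU network $\mathrm{Dec}$ on $[0,1]^n$, each of whose outputs is 1-Lipschitz for the $L_\infty$ metric.

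Split $[\frac14,\frac34]$ into $n+1$ equal intervals. Obtain $y^{(j)}$ from $y$ by applying, in each coordinate, the ramp that rises from 0 to 1 across the $j$-th interval. Let
$$D_j=\|y-\mathrm{Dec}(y^{(j)})\|_1+n\sum_i\min\{y_i^{(j)},1-y_i^{(j)}\}.$$
Rounding $y^{(j)}$ to a Boolean vector turns the output of $\mathrm{Dec}$ into a codeword, and moves that output in $L_1$ by at most the second term. Hence $D_j\ge\min_v\|y-v\|_1$ for every $j$.

Some interval has no coordinate of $y$ in its interior, and for that $j$ the vector $y^{(j)}$ is Boolean. If $\|y-v\|_1<\alpha n/4$ for a codeword $v$, then $y^{(j)}$ differs from $v$ in fewer than $\alpha n$ places, so $D_j=\|y-v\|_1$. Thus $D=\min\{\alpha n/4,\min_jD_j\}$ everywhere. This formula is a polynomial-size ReLU network, which proves (a).

**The distributions.** Let $\mu$ be the law of $(v+u)/2$, where $v$ is a uniform codeword and $u\sim U$ is independent. By the dual distance, $\mu$ is $\lfloor\alpha n\rfloor$-wise uniform. Under $\mu$, the variables $|y_i-v_i|$ are independent with mean $\beta/4=\alpha/16$. By Hoeffding's inequality, $D\le\alpha n/8$ with probability $1-e^{-\Omega(n)}$. Let $P_0$ be $\mu$ conditioned on this event.

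Under $U$, the word $(\mathbf 1[x_i>\frac12])_i$ is uniform. If $D<\alpha n/4$, this word lies within Hamming distance $\alpha n/2$ of $\mathcal C$. The Hamming balls of radius $\alpha n$ around codewords are disjoint, so a comparison of volumes bounds the probability of this by $e^{-\Omega(n)}$. Let $P_1$ be $U$ conditioned on $D=\alpha n/4$.

Part (b) holds by construction. Conditioning changes the mean of a 1-Lipschitz function by at most $\sqrt n\,e^{-\Omega(n)}$, so (c) follows from Theorem 1. ∎

## C. Hashing and Rounding

### C.1 Proof of Lemma 1

Let $m=\lceil\log_2S\rceil$, and choose a prime $p=O(Sm)$ with $p-1\ge20Sm$. Number the nodes of the circuit in topological order, inputs first, and identify them with distinct points of $\{0,1\}^m\subset\mathbb F_p^m$.

For an input $s$, let $P_t^s$ be the multilinear polynomial that equals the value of node $i$ at each point $i\le t$, and vanishes at the other points of $\{0,1\}^m$. Define
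$$E_t(s,s')=\Pr_{r\in\mathbb F_p^m}[P_t^s(r)=P_t^{s'}(r)],\qquad D_i(s,s')=\mathbf 1[\text{node }i\text{ differs on }s,s'].$$
Our hash functions are $s\mapsto P_\ell^s(r)$, one for each $r$. They are linear in $s$, and their collision probability is $E_\ell$.

We claim that
$$E_tD_i\preceq\frac m{p-1}\quad\text{at cost }p^{2m+1},\qquad\text{for }i\le t.\tag{6}$$
Write $r=i+\zeta d$, with $d$ uniform in $\mathbb F_p^m$ and $\zeta$ uniform in $\mathbb F_p\setminus\{0\}$. For fixed $d$, consider the matrix
$$\frac m{p-1}-D_i\cdot\Pr_\zeta[P_t^s(i+\zeta d)=P_t^{s'}(i+\zeta d)].$$
It is nonnegative, since two polynomials of degree at most $m$ that differ at $\zeta=0$ agree in at most $m$ places. Its row $s$ is determined by the polynomial $\zeta\mapsto P_t^s(i+\zeta d)$, for which there are at most $p^{m+1}$ possibilities. Rule (R1) and averaging over $d$ prove (6).

Now let node $t+1$ be a gate with parents $i,j\le t$. If $P_t^s(r)=P_t^{s'}(r)$ and both parents agree, then $P_{t+1}^s(r)=P_{t+1}^{s'}(r)$. So, for each $r$,
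$$\mathbf 1[P_t^s(r)=P_t^{s'}(r)]\,(1-D_i-D_j)\le\mathbf 1[P_{t+1}^s(r)=P_{t+1}^{s'}(r)].$$
The difference of the two sides has at most $4p$ distinct rows. Averaging over $r$ and using (6) gives $E_t\preceq E_{t+1}+2m/(p-1)$.

On $F^{-1}(0)\times F^{-1}(1)$ the output node always differs, so (6) gives $E_S\preceq m/(p-1)$ there. Chaining these inequalities yields $E_\ell\preceq2Sm/(p-1)\le\frac1{10}$, at total cost $O(Sp^{2m+1})=S^{O(\log S)}$. ∎

### C.2 Proof of Lemma 2

By padding with coordinates fixed at zero, assume $n=2^L$. We build lists on dyadic blocks of coordinates. At each level we take the product of two lists and randomly thin it back to the original length. Set
$$\eta=\frac1{6L},\quad\varepsilon=\frac1{120n},\quad B=e^{12L+2},\quad G=\lceil B^4/\varepsilon^4\rceil,$$
and let $I$ be a set of $\lceil G^2/\varepsilon^2\rceil$ *slots*. The numbers $B$, $G$ and $|I|$ are polynomial in $n$.

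**A thinning profile.** For $u>0$, let
$$\chi_0(u)=Z^{-1/2}\min\{(u^{-1/2}-1)_+,\,B-1\},$$
where $Z$ is chosen so that $\chi_0$ has norm 1 in $L^2(0,\infty)$. Integrating over $[B^{-2},1]$ shows that $Z\ge2\ln B-4=24L$.

The curve $a\mapsto\chi_0(\cdot/a^2)$, taken to be zero at $a=0$, has norm $a$. Its derivative is $(Zu)^{-1/2}\mathbf 1[a^2/B^2<u<a^2]$, with squared norm $2\ln B/Z\le1+\eta$. The points at $a$ and $a'$ therefore have inner product at least $aa'-\frac\eta2(a-a')^2$.

Let $\chi$ be $(1-\varepsilon)\chi_0$ rounded down to a multiple of $\varepsilon$. It is a nonincreasing step function, bounded by $B$ and supported in $(0,1)$. It satisfies $\|\chi\|\le1-\varepsilon$ and $\|\chi-\chi_0\|\le2\varepsilon$. Replacing $\chi_0$ by $\chi$ changes the inner product by at most $4\varepsilon aa'$, so
$$\int_0^\infty\chi(u/a^2)\chi(u/a'^2)\,du\ge(1+\eta)aa'-\big(\tfrac\eta2+2\varepsilon\big)(a^2+a'^2).\tag{7}$$

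**Lists.** A *list* on a block assigns to each input $x$ and slot $j\in I$:

- an amplitude $a_j(x)\in\varepsilon G^{-1/2}\mathbb Z\cap[0,BG^{-1/2}]$, with $\sum_ja_j(x)^2\le1$;
- a label $s_j(x)$, which is a point of the grid $\frac\lambda G\mathbb Z$ in each coordinate of the block, within $\lambda/2$ of that coordinate of $x$.

Slots of amplitude zero receive any valid label. The lists will not depend on $h$. With $h$ restricted to the block, define the *overlap*
$$\mathcal O(x,y)=\sum_ja_j(x)a_j(y)\,\mathbf 1[h(s_j(x))=h(s_j(y))].$$
This is $\langle\psi(x),\psi(y)\rangle$ for $\psi(x)=\sum_ja_j(x)\,\mathbf e_{(j,h(s_j(x)))}$. By (R3), $1-\mathcal O$ has cost $\mathrm{poly}(n,p)$.

**Single coordinates.** The interval $[x_i-\frac\lambda2,x_i+\frac\lambda2)$ contains exactly $G$ grid points $s$. Put $s$ in slot $Gs/\lambda\bmod G$, with amplitude
$$\sqrt{2/G}\,\cos(\pi(x_i-s)/\lambda)$$
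rounded down to a multiple of $\varepsilon G^{-1/2}$.

Before rounding, these amplitudes form a unit vector indexed by the grid. It moves continuously with $x_i$, at speed $\pi/\lambda$. Rounding changes it by at most $\varepsilon$. Equal labels have equal slots and hashes, so
$$1-\mathcal O\preceq\frac{\pi^2(x_i-y_i)^2}{2\lambda^2}+2\varepsilon.\tag{8}$$
By (R1), the cost is at most $M+1$.

**Products.** Fix lists on two sibling blocks, with overlaps $\mathcal O_1,\mathcal O_2$. All inequalities from here to (11) have cost $\mathrm{poly}(n,p)$.

For $i\in I^2$, let $a_i$ be the product of the two amplitudes and $s_i$ the concatenation of the two labels. Then $\sum_ia_i^2\le1$ and $a_i^2\le B^4/G^2\le1/G$. Put
$$e_i=\mathbf 1[h(s_i(x))=h(s_i(y))],\qquad\mathcal O_\times=\sum_ia_i(x)a_i(y)e_i.$$
Since $h$ is additive, agreement of the hashes on both halves implies $e_i=1$. By (R1) and (R2), $\mathcal O_1\mathcal O_2\preceq\mathcal O_\times$. Also $0\preceq(1-\mathcal O_1)(1-\mathcal O_2)$. Hence
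$$1-\mathcal O_\times\preceq(1-\mathcal O_1)+(1-\mathcal O_2).\tag{9}$$

**Thinning.** A *seed* gives each $i\in I^2$ a uniform $u_i\in(0,1)$ and a uniform slot $j_i\in I$, all independent. Put
$$A_i(x)=G^{-1/2}\chi\big(u_i/(Ga_i(x)^2)\big),\qquad W(x)=\sum_iA_i(x)^2,$$
with $A_i(x)=0$ when $a_i(x)=0$. Say that $i$ *survives* at $x$ if $A_i(x)>0$.

Both $a_i$ and $\chi$ take $\mathrm{poly}(n)$ values. So $u_i$ matters only through which of $\mathrm{poly}(n)$ fixed intervals contains it. Our estimates will use only the joint law of the intervals and slots of two indices at a time, and these laws are specified by $\mathrm{poly}(n)$ numbers. By Carathéodory's theorem, we may therefore replace the seed distribution by one with $\mathrm{poly}(n)$ atoms and the same pairwise laws.

Let $\tilde{\mathcal O}=\sum_iA_i(x)A_i(y)e_i$. Since $a_i^2\le1/G$, the expectation $\mathbb E[A_i(x)A_i(y)]$ is the integral in (7), with $a=a_i(x)$ and $a'=a_i(y)$. Thus
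$$e_i\,\mathbb E[A_i(x)A_i(y)]\ge(1+\eta)e_iaa'-\big(\tfrac\eta2+2\varepsilon\big)(a^2+a'^2).$$
Both sides depend on $x$ only through $a_i(x)$ and $h(s_i(x))$. Applying (R1) and summing over $i$ gives
$$1-\mathbb E\tilde{\mathcal O}\preceq(1+\eta)(1-\mathcal O_\times)+4\varepsilon.\tag{10}$$

**The new list.** Call $x$ *bad* for a seed if $W(x)>1$ or two survivors share a slot, and *good* otherwise. For bad $x$, set all new amplitudes to zero. For good $x$, place each survivor $i$ in slot $j_i$, with amplitude $A_i(x)$ and label $s_i(x)$. This is a list. Call its overlap $\mathcal O_{\rm new}$.

We have $\mathbb EW\le1-\varepsilon$ and, by pairwise independence, $\operatorname{Var}W\le B^2/G\le\varepsilon^4$. So $\Pr[W>1]\le\varepsilon^2$. Index $i$ survives with probability at most $Ga_i^2$, so two survivors share a slot with probability at most $G^2/|I|\le\varepsilon^2$. Define
$$b(x)=\tfrac12(1+W(x))\,\mathbf 1[x\text{ is bad}].$$
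Since $\mathbb E(1+W)^2\le5$, Cauchy–Schwarz gives $\mathbb Eb(x)\le2\varepsilon$.

For each seed, we claim that $\tilde{\mathcal O}\preceq\mathcal O_{\rm new}+b(x)+b(y)$. Split the matrix into four blocks according to whether $x$ and $y$ are good.

- If both are good, $\mathcal O_{\rm new}-\tilde{\mathcal O}$ is the sum of $A_i(x)A_{i'}(y)\mathbf 1[h(s_i(x))=h(s_{i'}(y))]$ over $i\ne i'$ with $j_i=j_{i'}$. Each term has cost at most $p$.
- On the other blocks $\mathcal O_{\rm new}=0$. With $\tilde\psi=\sum_iA_i\,\mathbf e_{(i,h(s_i))}$,
$$b(x)+b(y)-\tilde{\mathcal O}=\tfrac12|\Delta\tilde\psi|^2+\big(b(x)-\tfrac12W(x)\big)+\big(b(y)-\tfrac12W(y)\big).$$
Each bracket equals $\frac12$ at a bad point and is at least $-\frac12$ at a good one. On each of these blocks their sum is thus a nonnegative function of a single input, and (R3) handles the square.

Averaging the claim over seeds and using (9) and (10), we obtain
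$$1-\mathbb E\mathcal O_{\rm new}\preceq(1+\eta)\big[(1-\mathcal O_1)+(1-\mathcal O_2)\big]+8\varepsilon.\tag{11}$$

**Assembling the tree.** Use one seed for all blocks of a level, and independent seeds for different levels. There are $n^{O(\log n)}$ seed sequences. Inequality (11) holds for every fixed choice of the lower seeds, so we may average it over them and iterate from (8). At the root this gives
$$1-\mathbb E\mathcal O\preceq(1+\eta)^L\Big(\frac{\pi^2|\Delta x|^2}{2\lambda^2}+10n\varepsilon\Big)\preceq\frac{6|\Delta x|^2}{\lambda^2}+\frac1{10},$$
because $(1+\eta)^L\le e^{1/6}<1.2$. The total cost is $n^{O(\log n)}\mathrm{poly}(p,M)$.

Let $\Omega$ consist of the pairs (seed sequence, slot). Take the labels of the root lists, and multiply each amplitude by the square root of the probability of its seed sequence. Then (i) holds, and the last display is (ii). ∎

## D. From Factorizations to Networks

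We prove Lemma 3. Write
$$|\Delta x|^2-(\Delta f)^2+\tau=\langle a(x),b(y)\rangle,\qquad a,b:X\to\mathbb R_{\ge0}^R.$$
Every product $a_r(x)b_r(y)$ is at most $5D^2$. After rescaling each pair $a_r,b_r$, we may assume all their values are at most $3D$. Set
$$q(x)=|x|^2-f(x)^2,\quad H=4D^2\sqrt R,\quad\eta=\sqrt\tau/H,\quad T=\lceil H^4/\tau^2\rceil.$$

**A reference trajectory.** Let $\theta=\tan(\pi/2T)$, and define real $\alpha_k,\beta_k$ by $\alpha_k+\mathrm i\beta_k=(1+\mathrm i\theta)^k$ for $0\le k\le T$. These numbers are nonnegative and bounded by a constant, with $\alpha_T=0$ and $\beta_T=1+O(1/T)$. Put $\gamma_k=\theta\alpha_k\beta_k/2=O(1/T)$ and
$$w_k(x)=\Big(\alpha_kx,\ \ \beta_kf(x),\ \ \eta q(x)+\frac1\eta\sum_{j<k}\gamma_j,\ \ \eta b(x)\Big).$$
The increment of this trajectory is
$$d_k(x)=w_{k+1}(x)-w_k(x)=\big(-\theta\beta_kx,\ \theta\alpha_kf(x),\ \gamma_k/\eta,\ 0\big).$$
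Expanding gives
$$\langle d_k(x),w_k(y)-w_k(x)\rangle=\gamma_k\big(|\Delta x|^2-(\Delta f)^2\big)=\gamma_k\big(\langle a(x),b(y)\rangle-\tau\big).$$
Let $\mathcal A_k$ be the affine hull of $w_k(X)$, and let $h^b$ denote the last block of a vector $h$. Both ends of the last display are affine in $w_k(y)$. Therefore
$$\langle d_k(x),h-w_k(x)\rangle=\gamma_k\big(\langle a(x),h^b\rangle/\eta-\tau\big)\qquad\text{for all }h\in\mathcal A_k.\tag{12}$$

**The network.** Let $h_0$ be the orthogonal projection of $(x,0,0,0)$ onto $\mathcal A_0$. Given $h_k$, apply ReLU to its last block to get $h_k^+$, and let $h_{k+1}$ be the orthogonal projection of $h_k^+$ onto $\mathcal A_{k+1}$. Output the second block of $h_T$.

The projections are affine maps of norm at most 1. MaxMin implements ReLU through the pair $(t,0)$, and the identity through the pair $(t,t)/\sqrt2$, with maps of norm 1 on either side. So this is a norm-constrained MaxMin network with $2T(n+R+2)$ neurons.

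**The error.** Fix $x\in X$. Let $e_k=|h_k-w_k(x)|$, and let $v_k$ be the norm of the negative part of $h_k^b$. Initially $e_0\le\eta(|q(x)|+|b(x)|)\le\sqrt\tau$. Since $b(x)\ge0$,
$$|h_k^+-w_k(x)|^2\le e_k^2-v_k^2.$$
The last block of $d_k(x)$ is zero, and $a(x)\ge0$ has norm at most $H$. So (12) gives
$$\langle d_k(x),h_k^+-w_k(x)\rangle\ge-\gamma_k(Hv_k/\eta+\tau).$$
Projection onto $\mathcal A_{k+1}$ fixes $w_{k+1}(x)$. Hence
$$\begin{aligned}
e_{k+1}^2&\le|h_k^+-w_k(x)-d_k(x)|^2\\
&\le e_k^2-v_k^2+2\gamma_kHv_k/\eta+2\gamma_k\tau+|d_k(x)|^2\\
&\le e_k^2+\gamma_k^2H^2/\eta^2+2\gamma_k\tau+|d_k(x)|^2.
\end{aligned}$$
Since $|d_k(x)|=O(H/(\eta T))$, summing over $k$ gives
$$e_T^2=O\big(\tau+H^2/(\eta^2T)\big)=O(\tau).$$
The output is within $e_T$ of $\beta_Tf(x)$, and $|\beta_Tf(x)-f(x)|=O(D/T)=O(\tau)$. ∎
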